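# Toward Reference-Free Nonlinear Deconvolution: The Structure of Matrices That Keep a Low Rank under a Tame Analytic Link

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonlinear deconvolution models bulk gene expression as a link function applied entrywise to a low-rank mixture of cell-type profiles. Two links can explain the same noise-free data only if some matrix has low rank both before and after an entrywise function $f$. We characterize these matrices, with no assumption on size or genericity, for every real-analytic $f$ that is tame, meaning definable in $\mathbb R_{\mathrm{an,exp}}$. The matrix splits into a bounded number of blocks. Each block has identical rows or identical columns, is an exponential polynomial of a sum $u_i+v_j$, or is a polynomial of a matrix of bounded rank. For powers the result is explicit. If a positive matrix has rank at most $N$ and its entrywise $\gamma$-th power has rank at most $R$, then it splits into rank-one blocks with at most $2^{17(N+R)^2}$ row classes and column classes, unless $\gamma=p/q$ with integers $0\le p<R$ and $1\le q<N$. Each of these exceptions occurs, and the number of classes cannot be bounded by a polynomial in the ranks. This determines the possible ambiguities of the exponent in power-law deconvolution for noise-free data that do not split in this way.

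**Keywords:** digital cytometry; nonlinear regression; identifiability; Hadamard power; low-rank matrix; functional equation; o-minimality; fewnomials

## 1. Introduction

The immune composition of a tumor carries information about its response to treatment. Deconvolution methods such as CIBERSORTx [1] and EPIC [2] estimate this composition from bulk gene expression, treating each sample as a weighted average of cell-type profiles. The estimates depend on the scale on which the averaging is assumed to take place, and the choice of scale has been debated for some time [3,4].

Okereke, Bello and Onwukwe [5] proposed to make the scale part of the model by raising the mixture to a power $\theta$ close to one. They tried $\theta=0.92$ and $\theta=1.08$, identified the empirical choice of hyperparameters as a main limitation, and called for these to be inferred from the data.

This raises the question of whether the data determine the nonlinearity at all. The question is hardest when the cell-type profiles are also unknown, since a wrong nonlinearity might be offset by wrong profiles. Existing identifiability theorems require the compositions to vary over an open set. A cohort is finite, and its compositions may lie on a curve of disease progression or in some other special position.

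The aim of this paper is to answer the question for arbitrary noise-free data and a tame analytic link shared by all genes. We show that, after a bounded partition of genes and samples, only three mechanisms let a matrix have low rank on two scales. For the power law of [5], we bound the partition explicitly and find the exact set of exceptional exponents. We end with the consequences for deconvolution and the limits of the results. All proofs are in Appendix A.

## 2. Materials and Methods

### 2.1. Formulation of the Identifiability Problem

Consider $M$ genes, $N$ cell types and $n$ samples. Let $S\in\mathbb R^{M\times N}$ be the nonnegative matrix of cell-type profiles. Let $P\in\mathbb R^{N\times n}$ contain the proportions, so that its columns lie in the probability simplex $C$. We write $f[X]$ for the matrix with entries $f(X_{ij})$, and $X^{\circ\gamma}$ for the entrywise power. With a link $r$, the bulk data are

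$$B=r[SP].\tag{1}$$

For the power law of [5] we also allow unknown gene and sample factors:

$$B=D\,(\delta+SP)^{\circ\theta}\,D',\qquad \delta,\theta>0.\tag{2}$$

Here $D$ and $D'$ are positive diagonal matrices, and $\delta$ is added to every entry. Since $\delta+SP=(\delta+S)P$, the matrix $B^{\circ1/\theta}$ has rank at most $N$.

Suppose that $B=r_1[S_1P_1]=r_2[S_2P_2]$, with $N$ and $R$ cell types, respectively. For $X=S_1P_1$ and $f=r_2^{-1}\circ r_1$, we obtain

$$\operatorname{rank}X\le N,\qquad \operatorname{rank}f[X]\le R.\tag{3}$$

The problem is to describe all solutions of (3).

Three constructions are evident. First, a matrix with identical rows or identical columns has rank at most one on every scale. Second, let $h$ be an *exponential polynomial of order at most $k$*, that is, a solution of a homogeneous linear differential equation of order $k$ with constant coefficients. Then the matrix $(h(u_i+v_j))$ has rank at most $k$. Third, if $U$ has rank $k$ and $h$ is a polynomial, then $h[U]$ has rank at most $\binom{k+\deg h}{k}$. The last two constructions solve (3) when $f\circ h$ is of the same kind as $h$.

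Solutions can also be assembled from blocks. A *$K$-grid* consists of a partition of the rows and a partition of the columns, each into at most $K$ classes. A *block* is the submatrix given by one row class and one column class. The rank of a matrix is at most the sum of the ranks of its blocks.

### 2.2. Review of Earlier Results

Yang et al. [6] and Lyu and Fu [7,8] proved identifiability for post-nonlinear mixtures. They allow a different link for each channel, which we do not, but their exact results use a continuum of latent vectors.

In matrix analysis, Guillot, Khare and Rajaratnam [9] and Alman et al. [10] studied functions that keep the rank small on a whole class of low-rank matrices. Such theorems show that any other function raises the rank of *some* matrix. They do not describe the matrices whose rank it fails to raise. For individual matrices, Jain [11] treated real powers of doubly nonnegative matrices of rank two. Damm and Dietrich [12] raised the problem of the rank of non-integer Hadamard powers and obtained maximal rank, in a generic sense, for almost all exponents. An identifiability theorem has to control every competing exponent.

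Several results concern functions of two variables. Levi-Civita [13] showed that $h(u+v)$ has finite rank only if $h$ is an exponential polynomial. For Hermitian kernels, Umehara [14] and Cheng, Di Scala and Yuan [15] proved that certain exponentials, logarithms and powers have infinite rank. The appearance of sums $u_i+v_j$ as exceptions also parallels the Elekes–Rónyai theorem [16]. To our knowledge, the solutions of (3) have not been classified before, even for powers.

### 2.3. Specification of the Links for This Study

**Definition 1.** A *link* is a real-analytic function $f$ on an open interval $J$. It is *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [17]. A link is

- of *polynomial type* if its graph lies in the image of a polynomial map $\mathbb C\to\mathbb C^2$;
- of *exponential type* if it is not of polynomial type and $g=f\circ h$ on some open interval, for real exponential polynomials $g,h$ with $h$ nonconstant;
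- *rigid* otherwise.

Tame links include all links built from real algebraic functions, $\exp$ and $\log$ by arithmetic, composition and inversion. They also include every link on a bounded interval that extends analytically past both endpoints. Table 1 gives examples. Its last two rows use Picard's theorem that an entire function omitting two values is constant.

**Table 1.** Types of some common links.

| Link | Type | Solutions of $g=f\circ h$ |
|---|---|---|
| $x^{p/q}$, $p,q$ positive integers | polynomial | $h=u^q,\ g=u^p$ |
| $x^\gamma$, $\gamma$ irrational or negative | exponential | $h=e^u,\ g=e^{\gamma u}$ |
| $\log(\delta+x)$ | exponential | $h=e^u-\delta,\ g=u$ |
| $\operatorname{arcsinh}x$ | exponential | $h=\sinh u,\ g=u$ |
| $x/(1+x)$ | exponential | $h=e^u-1,\ g=1-e^{-u}$ |
| $x^2/(1+x^2)$ | rigid | $h$ would omit $\pm i$ |
| $1/(1+e^{-x})$ | rigid | $g$ would omit $0$ and $1$ |

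### 2.4. Method of Proof

We first place the rows and columns of a solution of (3) in boundedly many analytic families. We then solve the resulting functional equation in a ring of finite-rank kernels.

For general links, the first step uses cell decomposition. The second compares two Wronskians, by a degree count in the spirit of the algebraicity criteria of Bost [18] and Bogomolov and McQuillan [19].

For powers, we differentiate the equation $y=x^\gamma$ to make it bilinear. A bounded set of rows then controls all the others, and the families can be counted by Khovanskii's method [20], applied to logarithms of linear forms as in Bihan and Sottile [21]. The exceptional exponents come from a bound on orders of vanishing, analogous to Hajós' lemma on sparse polynomials (see [22]).

## 3. Results

### 3.1. The Structure Theorem

The constructions of Section 2.1 account for all solutions of (3).

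**Theorem 2.** *Let $f$ be a tame link on $J$, and let $N,R\ge1$. There is a number $K=K(f,N,R)$ such that every matrix $X$ with entries in $J$ that satisfies (3) has a $K$-grid with the following property.*

*(a) If $f$ is rigid, each block has identical rows or identical columns.*

*(b) If $f$ is of exponential type, each block is as in (a) or has the form*

$$X_{ij}=h(u_i+v_j),\qquad f(X_{ij})=g(u_i+v_j).$$

*Here $u_i,v_j$ are real numbers, and $h,g$ are real exponential polynomials of orders at most $N$ and $R$. All of these may depend on the block.*

*(c) If $f$ is of polynomial type, there are polynomials $h,g$, depending only on $f$, such that on each block $X=h[U]$ and $f[X]=g[U]$ for a complex matrix $U$ of rank at most $K$.*

The number $K$ does not depend on the size or the entries of $X$. Conversely, by Section 2.1, each of these structures bounds both ranks in terms of $f,N,R$ and $K$. The theorem is therefore a characterization, up to the values of the bounds.

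### 3.2. Powers and the Logarithm

Define the finite set

$$\mathcal F(N,R)=\{p/q:\ p,q\in\mathbb Z,\ 0\le p\le R-1,\ 1\le q\le N-1\}.$$

**Theorem 3.** *Let $N\ge2$ and $R\ge1$. Let $f(x)=\log x$, or let $f(x)=x^\gamma$ with $\gamma\in\mathbb R\setminus\mathcal F(N,R)$. Then every positive matrix satisfying (3) has a $K$-grid all of whose blocks have rank one, where*

$$K=2^{17(N+R)^2}.$$

The bound is uniform in $\gamma$, and it covers rational as well as irrational exponents. For example, let $X$ be any positive $n\times n$ matrix of rank $N\ge2$ with no vanishing $2\times2$ minor. Suppose that $\gamma$ is not a nonnegative fraction with denominator less than $N$. No rank-one block can have two rows and two columns, so $n\le K$, and hence

$$\operatorname{rank}X^{\circ\gamma}\ \ge\ \sqrt{(\log_2 n)/17}-N.$$

The next statement shows that the exceptional set is exact and that $K$ cannot be polynomial in the ranks.

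**Proposition 4.** *(a) For each $\gamma\in\mathcal F(N,R)$, there are arbitrarily large positive square matrices with no vanishing $2\times2$ minor that satisfy (3) for $f(x)=x^\gamma$.*

*(b) Let $N=R=2d^2$, where $d$ is a positive integer. There is a positive matrix that satisfies (3) for every $f$, and for which every $K$-grid with rank-one blocks has $K\ge2^{d/2}$.*

### 3.3. Consequences for Deconvolution

**Corollary 5.** *(a) Let $r_1,r_2$ be tame links with nonvanishing derivatives such that $r_2^{-1}\circ r_1$ is not of polynomial type. Suppose that $B$ has the form (1) for both links, with $N$ and $R$ cell types. Then $B$ has a $K$-grid, with $K=K(r_1,r_2,N,R)$, in which each block has identical rows, has identical columns, or equals $(r_1(h(u_i+v_j)))$ for an exponential polynomial $h$ of order at most $N$.*

*(b) Suppose that $B$ has two representations (2) with $N\ge2$ cell types and exponents $\theta,\theta'$. If $B$ has no $2^{68N^2}$-grid with rank-one blocks, then*

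$$\theta/\theta'=p/q\quad\text{for some integers }1\le p,q\le N-1.$$

*Every such ratio occurs for some $B$ that has no such grid.*

These statements hold for all compositions. For comparison, when the compositions are drawn from a density, an elementary argument gives a small sufficient sample size.

**Proposition 6.** *Let $N\ge2$, and suppose that $\delta+S$ has $N+1$ pairwise nonproportional rows that span $\mathbb R^N$. Let $n\ge N+2$, and let the columns of $P$ be independent with densities on $C$. If $B$ is given by (2), then almost surely every representation (2) of $B$ with $N$ cell types has the same exponent.*

## 4. Discussion

The study [5] uses $N=8$ cell types and argues for an exponent near one. By Corollary 5(b), two distinct exponents whose ratio lies strictly between $6/7$ and $7/6$ can explain the same exact data only if those data split into a bounded grid of rank-one blocks. The same holds for any two of the values $0.92$, $1$ and $1.08$. The similar estimates reported in [5] for $0.92$ and $1.08$ therefore do not reflect an equivalence of the two models. Theorem 3 likewise separates mixing on the linear scale from mixing on the logarithmic scale.

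Tameness cannot simply be dropped from Theorem 2. The link $\sin(\pi x)/(1+x^2)$ is rigid, because $h$ would omit $\pm i$. Yet it maps the rank-two matrix $(i+j)$ to zero, and that matrix has no repeated entry in any row or column.

The results have four main limits.

- They concern exact ranks and give no stability bound under noise.
- The link is common to all genes, apart from the scale factors in (2).
- We give no explicit value of $K$ in Theorem 2(a,b), and the value in Theorem 3 far exceeds the size of any cohort. For $N=R$, the optimal value in Theorem 3 lies between $2^{\Omega(\sqrt N)}$ and $2^{O(N^2)}$.
- Identifying $\theta$ reduces (2) to a linear factorization problem, which has its own ambiguities. In particular, $\delta$ can be absorbed into $S$.

## 5. Conclusions

For a tame analytic link, a matrix has low rank on both sides of the link only if it is assembled from boundedly many blocks of three explicit kinds. For powers of positive matrices, the blocks have rank one unless the exponent lies in a finite set of fractions, which we determined exactly. Thus, for noise-free data that do not split into such a grid, the exponent of power-law deconvolution is determined without a reference, up to a known finite set of ratios.

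## Appendix A

Throughout, $m=N+R$.

**Definition 7.** Let $I$ be an open interval. Let $\mathcal M$ be the fraction field of the ring of complex-valued real-analytic functions on $I$. For a field $\mathcal K\supseteq\mathbb C$, put $\mathcal R=\mathcal K\otimes_{\mathbb C}\mathcal M$, with the derivation $\partial_t$ acting on the second factor. The *rank* of an element of $\mathcal R$ is the least number of terms in a representation $\sum_k\alpha_k\otimes\beta_k$.

When $\mathcal K=\mathcal M$, we identify $\alpha\otimes\beta$ with $\alpha(s)\beta(t)$. This embeds $\mathcal R$ in the meromorphic functions on $I\times I$, and $\mathcal R$ is then also closed under $\partial_s$. A *kernel* is a function $\langle a(s),b(t)\rangle$, where $a,b:I\to\mathbb R^k$ are analytic. Subscripts $s,t$ denote derivatives.

**Definition 8.** Points $w=(a,c)$ and $z=(b,d)$ of $\mathbb R^N\times\mathbb R^R$ are *compatible* if

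$$\langle a,b\rangle\in J\quad\text{and}\quad\langle c,d\rangle=f(\langle a,b\rangle).$$

This relation is symmetric. For $\mathcal A\subseteq\mathbb R^m$, let $\mathcal A^\perp$ be the set of points compatible with every point of $\mathcal A$.

If $X$ satisfies (3), write $X_{ij}=\langle a_i,b_j\rangle$ and $f(X_{ij})=\langle c_i,d_j\rangle$. Then each *row point* $w_i=(a_i,c_i)$ is compatible with each *column point* $z_j=(b_j,d_j)$.

The next three lemmas are known.

**Lemma 9** ([23,24]). *An invertible regular function on a product of two irreducible complex affine varieties is a product of functions on the two factors. Consequently, every unit of $\mathcal R$ has rank one.*

The consequence follows because a unit and its inverse lie in a tensor product of two finitely generated domains.

**Lemma 10** ([17,25]). *The following statements hold in $\mathbb R_{\mathrm{an,exp}}$.*

*(i) For each definable family of subsets of $\mathbb R^m$, there are an integer $k$ and a second definable family such that each member of the first family is a union of at most $k$ analytic cells from the second. An analytic cell of dimension $e$ is analytically diffeomorphic to $\mathbb R^e$.*

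*(ii) The dimension of a fiber depends definably on the base point. A definable set whose fibers all have dimension $e$, over a base of dimension $e'$, has dimension $e+e'$.*

*(iii) A definable subset of full dimension in a cell has nonempty relative interior.*

An *analytic arc* is the restriction to $[0,1]$ of an analytic map on an open interval containing $[0,1]$.

**Lemma 11.** *Let $Z$ be the common zero set of finitely many analytic functions on an open set $\Omega\subseteq\mathbb R^m$. Any two points in a connected component of $Z$ are joined by a finite chain of analytic arcs in $Z$.*

**Proof.** By the uniformization theorem [26], $Z$ is the image of a proper analytic map from an analytic manifold to $\Omega$. The images of the components of the manifold form a locally finite family of closed sets. Each is connected by chains of analytic arcs. Hence the equivalence classes for joining by such chains are open and closed in $Z$. $\square$

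We now turn to the functional equations.

**Lemma 12.** *Let $X\in\mathcal R$ be nonzero and of rank at most $N$. Then $X$ has rank one in each of the following cases:*

*(i) $XY_t=\gamma X_tY$ for some $\gamma\notin\mathcal F(N,R)$ and some nonzero $Y\in\mathcal R$ of rank at most $R$;*

*(ii) $XY_t=X_t$ for some $Y\in\mathcal R$.*

**Proof.** Suppose that $X$ has rank at least two. By Lemma 9, it lies in a maximal ideal $\mathfrak m$ of $\mathcal R$. Define

$$T:\mathcal R\to(\mathcal R/\mathfrak m)[[\tau]],\qquad TF=\sum_{k\ge0}(\partial_t^kF\bmod\mathfrak m)\,\frac{\tau^k}{k!}.$$

This is a ring homomorphism that carries $\partial_t$ to $d/d\tau$.

Let $F=\sum_{k=1}^\ell\alpha_k\otimes\beta_k$ have rank $\ell\ge1$. The $\beta_k$ are linearly independent over $\mathbb C$, so their Wronskian matrix is invertible over $\mathcal M$. Therefore the unit $\alpha_1\otimes1$ is an $\mathcal M$-linear combination of $F,\partial_tF,\dots,\partial_t^{\ell-1}F$. These elements cannot all lie in $\mathfrak m$, and so

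$$\operatorname{ord}_\tau TF\le\operatorname{rank}F-1.$$

In particular, $q=\operatorname{ord}_\tau TX$ satisfies $1\le q\le N-1$.

In case (i), $p=\operatorname{ord}_\tau TY$ satisfies $0\le p\le R-1$. Apply $T$ to the equation and compare the coefficients of $\tau^{p+q-1}$. This gives $p=\gamma q$, a contradiction. In case (ii), the image of the left side has order at least $q$, while that of the right side has order $q-1$. This is again a contradiction. $\square$

**Lemma 13.** *Let $f$ be a link that is not of polynomial type. Let $X,Y$ be kernels with $Y=f(X)$ on a nonempty open subset of $I\times I$. Suppose that neither $X_s$ nor $X_t$ vanishes identically. Then there are nonzero $\alpha,\beta\in\mathcal M$ with*

$$X_s/X_t=\alpha(s)/\beta(t).\tag{A1}$$

**Proof.** Write $X=\langle a(s),b(t)\rangle$ and $Y=\langle c(s),d(t)\rangle$. Choose a finitely generated $\mathbb C$-algebra $A\subset\mathcal M$ whose generators include the coordinates of $a$, $a'$ and $c$. After inverting one element, we may assume that $V=\operatorname{Spec}A$ is smooth. Embed $V$ in affine space by the generators.

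*Case 1: $f$ is not algebraic.* Fix $k\ge2$, and put $\ell=k^2$ and $e=\binom\ell2$. The $\ell$ functions $x^if(x)^j$, $0\le i,j<k$, are linearly independent, so their Wronskian $\Delta(x)$ is not identically zero. Let $\Delta_1,\Delta_2\in\mathcal R$ be the Wronskians of the elements $X^iY^j$ with respect to $s$ and $t$, respectively. On the given open set, the chain rule gives $\Delta_1=X_s^e\Delta(X)$ and $\Delta_2=X_t^e\Delta(X)$. Hence $\Delta_2\ne0$ and

$$\Delta_1=(X_s/X_t)^e\,\Delta_2.\tag{A2}$$

Differentiation in $t$ does not affect $a(s)$ or $c(s)$. Thus $\Delta_2$ is a polynomial of degree at most $2k\ell$ in the generators of $A$, with coefficients in the second factor $\mathcal M$.

Let $\mathcal R_1=\operatorname{Frac}(A)\otimes\mathcal M$. This ring is a localization of the coordinate ring of the smooth variety $V_{\mathcal M}$ over the field $\mathcal M$. It is therefore a normal Noetherian domain. The ring $\mathcal R$ is a free $\mathcal R_1$-module with a basis containing $1$, so $\mathcal R\cap\operatorname{Frac}\mathcal R_1=\mathcal R_1$. Since $X_s,X_t,\Delta_2\in\mathcal R_1$, Equation (A2) shows that $\Delta_1\in\mathcal R_1$.

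Suppose that $X_s/X_t\notin\mathcal R_1$. By normality, it has a pole at a height-one prime of $\mathcal R_1$, which corresponds to a prime divisor of $V_{\mathcal M}$. By (A2), $\Delta_2$ vanishes to order at least $e$ along this divisor. By Bézout's theorem, this order is at most $2k\ell\deg V$. Thus

$$k^2-1\le4k\deg V.$$

Since $V$ does not depend on $k$, this fails for large $k$. Hence $X_s/X_t\in\mathcal R$. By symmetry, $X_t/X_s\in\mathcal R$ as well, and Lemma 9 gives (A1).

*Case 2: $f$ is algebraic.* The Zariski closure of the graph of $f$ is an irreducible plane curve. Let $\Gamma$ be its normalization. Since $f$ is not of polynomial type, $\Gamma$ is not the affine line. It therefore has positive genus or at least two points at infinity. In either case it carries a nonzero regular form $\omega=\rho\,dx$ with at most simple poles at infinity, where $\rho$ is a rational function.

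Construct a smooth variety $W$ from $b,d$ as we constructed $V$ from $a,c$. The map $(X,Y)$ from $V\times W$ to the plane curve is dominant, so it lifts to a morphism $\Phi:V\times W\to\Gamma$. Take smooth projective completions $\bar V,\bar W$ with normal crossing boundaries. The form $\Phi^*\omega$ has logarithmic poles along the boundary of $\bar V\times\bar W$.

The sheaf of logarithmic one-forms on the product is the direct sum of the pullbacks of those on the factors. Since both factors are complete and connected, $\Phi^*\omega=\omega_V+\omega_W$ for forms on $V$ and $W$. Evaluating this identity on the derivations $\partial_s$ and $\partial_t$ gives

$$\rho(X,Y)X_s=\alpha(s),\qquad\rho(X,Y)X_t=\beta(t).$$

Both left sides are nonzero, so (A1) follows. $\square$

**Lemma 14.** *Under the assumptions of Lemma 13, let $X$ and $Y$ be sums of at most $N$ and $R$ products of real-analytic functions. Then on all of $I\times I$,*

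$$X=h(u(s)+v(t)),\qquad Y=g(u(s)+v(t)),\tag{A3}$$

*where $u,v$ are real-analytic and $h,g$ are real exponential polynomials of orders at most $N,R$. Moreover, $f$ is of exponential type.*

**Proof.** Since $X_s/X_t$ is real, we may take $\alpha,\beta$ in (A1) to be real. We have $X_s/\alpha=X_t/\beta$. The same identity holds for $Y$ on the given open set, and hence everywhere.

Write $X=\langle a(s),b(t)\rangle$ with as few terms as possible. The coordinates of $a$ are then linearly independent, and so are those of $b$. Evaluate

$$\langle a'(s)/\alpha(s),\,b(t)\rangle=\langle a(s),\,b'(t)/\beta(t)\rangle$$

at generic values of $t$ for which the vectors $b(t)$ form a basis. This gives $a'=\alpha Ga$ for a constant real matrix $G$. Substituting back gives $b'=\beta G^{\mathsf T}b$. In the same way, $Y$ gives a matrix $\tilde G$.

Choose $(s_0,t_0)$ in the given open set, with $X_s(s_0,t_0)\ne0$ and with $\alpha(s_0),\beta(t_0)$ finite. Put

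$$u(s)=\int_{s_0}^s\alpha,\qquad v(t)=\int_{t_0}^t\beta,\qquad h(\tau)=\langle e^{\tau G}a(s_0),b(t_0)\rangle,$$

and define $g$ similarly from $\tilde G$. Then (A3) holds on every product of intervals around $(s_0,t_0)$ that contains no poles of $\alpha$ or $\beta$. In particular, $h$ is nonconstant and $g=f\circ h$ near $0$. Thus $f$ is of exponential type.

It remains to exclude poles. The functions $h,g$ cannot both be polynomials in $\tau$, or both be polynomials in one exponential $e^{\kappa\tau}$. Otherwise, an arc of the graph of $f$ would lie on a polynomially parametrized curve, and by analyticity so would the whole graph. In particular, $G$ or $\tilde G$ has a nonzero eigenvalue.

Suppose that $\alpha$ has a pole at $s_1\in I$. For each eigenvalue $\lambda$ of $G$ or $\tilde G$, a left eigenvector gives a nonzero analytic function $E$ on $I$ with $E'=\lambda\alpha E$. Taking $\lambda\neq0$ shows that the pole is simple, with some residue $\mu\ne0$. For every eigenvalue, $\lambda\mu=\operatorname{ord}_{s_1}E$ is then a nonnegative integer.

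A nontrivial Jordan block would give an analytic function $F$ with $F'=\alpha(\lambda F+E)$, so that $(F/E)'=\alpha$. This is impossible, because the derivative of a meromorphic function has zero residues. Both matrices are therefore diagonalizable, and $h,g$ are polynomials in $e^{\tau/\mu}$. This was excluded above. The same argument applies to $\beta$. $\square$

**Proof of Theorem 2(a,b).** We construct a list of analytic cells that covers the column points. Start with the single cell $\mathbb R^m$. In each round, examine every cell $\mathcal T$ of the list. If some row point $w_i$ satisfies

$$\dim(\{w_i\}^\perp\cap\mathcal T)<\dim\mathcal T,$$

choose one such point and replace $\mathcal T$ by the cells of a decomposition of $\{w_i\}^\perp\cap\mathcal T$. Here the empty set has dimension $-\infty$.

Every column point is compatible with $w_i$, so the list still covers the column points. Dimensions decrease at each replacement, so the process stops after at most $m+1$ rounds. Apply Lemma 10(i) in each round, with $w_i$ as a parameter. The length of the final list is then bounded in terms of $f,N,R$, and its cells belong to a definable family that depends only on $f,N,R$.

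Consider the set of all $w$ such that $\dim(\{w\}^\perp\cap\mathcal T)=\dim\mathcal T$ for every $\mathcal T$ in the final list. This set contains all row points. By Lemma 10(i,ii), it is a union of boundedly many analytic cells $\mathcal S$. Assign each row and each column to one cell containing its point. This defines a $K$-grid with $K=K(f,N,R)$.

Fix a block, with cells $\mathcal S$ and $\mathcal T$. By Lemma 10(ii,iii), the compatible pairs in $\mathcal S\times\mathcal T$ contain a relative neighborhood of some point $(w^*,z^*)$. Identify $\mathcal S$ with a Euclidean space and use polynomial interpolation. This gives an analytic curve $(a(s),c(s))$ in $\mathcal S$, defined for $s\in\mathbb R$, that passes through $w^*$ and all row points of the block. Choose a curve $(b(t),d(t))$ in $\mathcal T$ in the same way.

The kernels $X=\langle a,b\rangle$ and $Y=\langle c,d\rangle$ satisfy $Y=f(X)$ on a nonempty open set. If $X_s\equiv0$ or $X_t\equiv0$, the block has identical rows or identical columns. Otherwise, Lemma 14 shows that $f$ is of exponential type and that the block has the form in (b). $\square$

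**Proof of Theorem 2(c).** Let $Q$ be the irreducible polynomial of the Zariski closure of the graph, and let $e=\deg Q$. The normalization of this curve is dominated by the affine line, so it is itself the affine line. Let $(h,g)$ be the normalization map. The polynomial $h$ is nonconstant.

Let $\mathcal B\subseteq\mathbb C^m$ be the set of points $(b,d)$ with $Q(\langle a_i,b\rangle,\langle c_i,d\rangle)=0$ for all $i$. Let $\mathcal A\subseteq\mathbb C^m$ be the set of points $(a,c)$ with $Q(\langle a,b\rangle,\langle c,d\rangle)=0$ for all $(b,d)\in\mathcal B$. The pairings here are bilinear. Both sets are defined by polynomials of degree at most $e$. By the Bézout inequality [27], the degrees of the irreducible components of each sum to at most $e^m$. Assign the rows to components of $\mathcal A$ and the columns to components of $\mathcal B$.

Fix components $V,W$, with normalizations $\tilde V,\tilde W$. The map $(\langle a,b\rangle,\langle c,d\rangle)$ from the normal variety $\tilde V\times\tilde W$ to the curve is constant or dominant. In both cases it equals $(h(U),g(U))$ for a regular function $U$. Evaluating $U$ at preimages of the row and column points gives the required matrix.

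To bound its rank, we may assume $\dim W\ge1$. Let $H$ be the pullback of the hyperplane at infinity to the normalization of the projective closure of $W$. For each $\tilde w$, the function $h(U(\tilde w,\cdot))$ is a linear form. Hence the poles of $U(\tilde w,\cdot)$ are bounded by $H$.

Let $k$ be the dimension of the space of functions with poles bounded by $H$. The linear system $|H|$ has no base points and maps birationally onto a nondegenerate variety of degree $\deg W$ in $\mathbb P^{k-1}$. The degree of such a variety exceeds its codimension [28]. Therefore $k\le\deg W+\dim W$, and $K=e^m+m$ suffices. $\square$

The explicit bound in Theorem 3 rests on two more lemmas.

**Lemma 15.** *Let $\ell_1,\dots,\ell_L$ be linear forms on $\mathbb R^m$, with $L\ge1$, and let $\Omega$ be the set where all of them are positive. Let each of $\phi_1,\dots,\phi_k$ be a linear form plus a real linear combination of the functions $\log\ell_j$. Then their common zero set $Z\subseteq\Omega$ has at most*

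$$\big(2^{m+1}(8m+11)L\big)^{2m+2}$$

*connected components.*

**Proof.** *Step 1: reduction to $m+1$ equations.* Write $\phi=(\phi_1,\dots,\phi_k)$. Consider the pairs $(z,\Lambda)$ with $z\in\Omega\setminus Z$, $\Lambda\in\mathbb R^{(m+1)\times k}$ and $\Lambda\phi(z)=0$. They form a manifold of dimension $(m+1)k-1$, so some $\Lambda$ occurs in no pair. For $G=\Lambda\phi$, we then have $Z=\{G=0\}$.

*Step 2: reduction to nondegenerate solutions.* Put $\Pi=\prod_j\ell_j$ and $\psi=|z|^2+1/\Pi$. The sublevel sets of $\psi$ in $\Omega$ are compact. Suppose that $Z$ has at least $\nu$ components. Split it into $\nu$ disjoint nonempty closed sets $Z_i$, choose $z_i\in Z_i$, and put $\kappa=2+\max_i\psi(z_i)$.

The compact sets $Z_i\cap\{\psi\le\kappa\}$ have disjoint open neighborhoods $O_i$. Let $\Psi=\psi+\lambda|G|^2$. For large $\lambda$, the set $\{\Psi\le\kappa\}$ lies in $\bigcup_iO_i$, so its intersection with each $O_i$ is compact. For a small vector $v$, the minimum of $\Psi-\langle v,\cdot\rangle$ on this intersection occurs where $\Psi<\kappa$. Taking $v$ to be a regular value of $\nabla\Psi$, we obtain $\nu$ nondegenerate solutions of $\nabla\Psi=v$.

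On $\Omega\times\mathbb R^{m+1}\times\mathbb R$, define a map $F$ with $2m+2$ components by

$$F(z,u,\sigma)=\Big(u-G(z),\ \ \nabla\psi+2\lambda\sum_ju_j\nabla G_j,\ \ \psi+|u|^2+\sigma^2\Big).$$

Its last component is proper. Let $\#F$ be the supremum, over all $y$, of the number of nondegenerate solutions of $F=y$. Taking $y=(0,v,y_0)$ with $y_0$ large shows that $\nu\le\#F$.

*Step 3: the Khovanskii–Rolle argument.* We claim that $\#F$ does not decrease when a component $F_j$ other than the last is replaced by $\det(\Pi^3DF)$.

Finitely many nondegenerate solutions persist under small changes of $y$. By Sard's theorem, we may thus assume that $y$ is a regular value of $F$, and that the equations $F_i=y_i$, $i\ne j$, define a regular curve. This curve is compact, so it is a finite union of circles.

On each circle, $\det DF$ is the derivative of $F_j$ along a nonvanishing tangent field. Its sign therefore alternates at consecutive solutions of $F_j=y_j$. Between any two consecutive solutions, $\det(\Pi^3DF)$ takes all sufficiently small values. Choosing a small value that is regular on the curve proves the claim.

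*Step 4: degrees.* Apply Step 3 to the first $m+1$ components in turn. At every stage, the entries of $\Pi^3DF$ are polynomials. Let $\Sigma$ be the sum of the maximal degrees in its rows. Initially, $\Sigma\le4L(2m+2)$. The new component has degree at most $\Sigma$, so one replacement at most doubles $\Sigma+3L$. All new components therefore have degree at most $2^{m+1}(8m+11)L$.

The equations that were not replaced become polynomial equations of degree at most $2L+2$ after multiplication by $\Pi^2$. Bézout's theorem now gives the bound. $\square$

**Lemma 16.** *Let $f,N,R$ be as in Theorem 3, and let $\mathcal A\subseteq\mathbb R^m$ be any nonempty set. Then $\mathcal A^\perp$ is a union of at most $2^{17m^2}$ sets, each connected by finite chains of analytic arcs.*

**Proof.** The polynomials of degree at most $2m$ on $\mathbb R^m$ form a space of dimension $\binom{3m}{m}\le2^{3m-1}$. Hence there is a set $\mathcal A_0\subseteq\mathcal A$ of at most $2^{3m-1}$ points such that every such polynomial vanishing on $\mathcal A_0$ vanishes on $\mathcal A$. The same then holds for complex polynomials.

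Apply Lemma 15 to $\mathcal A_0^\perp$, using the functions $\log\langle c,d\rangle-\gamma\log\langle a,b\rangle$ for a power and $\langle c,d\rangle-\log\langle a,b\rangle$ for the logarithm. Here $L\le2^{3m}$. Since $m\ge3$, we have $8m+11\le2^{2m}$. Thus $\mathcal A_0^\perp$ has at most $2^{(6m+1)(2m+2)}\le2^{17m^2}$ components.

We show that $\mathcal A^\perp$ is a union of some of these components. By Lemma 11, it suffices to prove that an analytic arc $(b(t),d(t))$ in $\mathcal A_0^\perp$ that starts in $\mathcal A^\perp$ stays in $\mathcal A^\perp$. For $w=(a,c)$, put $x_w(t)=\langle a,b(t)\rangle$ and $y_w(t)=\langle c,d(t)\rangle$.

*The logarithm.* For each $t$, the expression $x_wy_w'-x_w'$ is a polynomial of degree at most two in $w$. It vanishes on $\mathcal A_0$, and hence on $\mathcal A$. For $w\in\mathcal A$, the function $x_we^{-y_w}$ is therefore constant. It equals $1$ at $t=0$, which proves the claim.

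*Powers.* In the same way, $x_wy_w'=\gamma x_w'y_w$ for all $w\in\mathcal A$. We still have to prevent $x_w$ from reaching zero. Let $E_1,E_2\subset\mathcal M$ be the complex spans of the coordinates of $b(t)$ and $d(t)$, and put

$$T=\{([x],[y])\in\mathbb P(E_1)\times\mathbb P(E_2):\ xy'=\gamma x'y\}.$$

This set is defined by forms of bidegree $(1,1)$.

The set $T$ is finite. Indeed, let $\mathcal K$ be the function field of one of its irreducible components. The generic point gives nonzero elements $X\in\mathcal K\otimes E_1$ and $Y\in\mathcal K\otimes E_2$ with $XY_t=\gamma X_tY$. By Lemma 12, $X$ has rank one, so $[x]$ is constant on the component. The differential equation then determines $[y]$.

Next, forms of bidegree $(m,m)$ can take arbitrary values on $T$. To see this, let $k\le m-2$ be the dimension of $\mathbb P(E_1)\times\mathbb P(E_2)$. The case $k=0$ is trivial. Otherwise, $k$ general linear combinations of the defining forms cut out a finite complete intersection $T'\supseteq T$. The Koszul resolution of the twisted ideal sheaf $\mathcal I_{T'}(m,m)$ consists of sums of the sheaves $\mathcal O(m-j,m-j)$, $1\le j\le k$. These have no higher cohomology. Hence $H^1(\mathcal I_{T'}(m,m))=0$, which gives the assertion.

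Now fix $w\in\mathcal A$. Since $x_w(0),y_w(0)>0$, the pair $(x_w,y_w)$ defines a point of $T$. Choose a form $\Theta$ of bidegree $(m,m)$ that is nonzero at this point and vanishes on the rest of $T$. The polynomial $\tilde w\mapsto\Theta(x_{\tilde w},y_{\tilde w})$ has degree $2m$ and is nonzero at $w$. It is therefore nonzero at some $w_0\in\mathcal A_0$.

It follows that $x_w=\kappa x_{w_0}$ and $y_w=\kappa'y_{w_0}$ for constants $\kappa,\kappa'$. Evaluation at $t=0$ gives $\kappa>0$ and $\kappa'=\kappa^\gamma$. Since $w_0$ is compatible with every point of the arc, so is $w$. $\square$

**Proof of Theorem 3.** Let $\mathcal B=\{w_1,\dots,w_M\}^\perp$ and $\mathcal A=\mathcal B^\perp$. Then $\mathcal B$ contains the column points, $\mathcal A$ contains the row points, and all pairs in $\mathcal A\times\mathcal B$ are compatible. By Lemma 16, each of the two sets is a union of at most $2^{17m^2}$ pieces connected by chains of analytic arcs. Assign the rows and columns to these pieces.

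Take an analytic arc $(a(s),c(s))$ in $\mathcal A$ and an analytic arc $(b(t),d(t))$ in $\mathcal B$. By Lemma 12, the positive kernel $\langle a(s),b(t)\rangle$ has rank one. Thus

$$\frac{\langle a(0),b(0)\rangle\,\langle a(1),b(1)\rangle}{\langle a(0),b(1)\rangle\,\langle a(1),b(0)\rangle}=1.$$

This ratio is multiplicative under concatenation of arcs in either variable. Hence $X_{ij}X_{i'j'}=X_{ij'}X_{i'j}$ within each block, and every block has rank one. $\square$

**Proof of Proposition 4.** (a) Let $\gamma=p/q$ with $0\le p<R$ and $1\le q<N$. Choose distinct numbers $s_i>1$ and distinct numbers $t_j\in(0,1)$, and put $U_{ij}=1-t_j+s_it_j$. The $2\times2$ minors of $U$ are $(s_{i'}-s_i)(t_{j'}-t_j)\ne0$. Since $U$ is positive, $X=U^{\circ q}$ also has no vanishing $2\times2$ minor. The expansion

$$U_{ij}^{\,q}=\sum_{k=0}^q s_i^k\cdot\binom qk t_j^k(1-t_j)^{q-k}\tag{A4}$$

shows that $\operatorname{rank}X\le q+1\le N$. Likewise, $X^{\circ\gamma}=U^{\circ p}$ has rank at most $R$.

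(b) Index the rows by pairs $(i,y)$ and the columns by pairs $(j,x)$, where $1\le i,j\le d$ and $x,y\in\{0,1\}^d$. Let the entry be $1+x_i+y_j$. For fixed $i,j$, the corresponding submatrix has only two distinct rows. Every entrywise function of the whole matrix therefore has rank at most $2d^2$.

Consider a $K$-grid with rank-one blocks. For each $i$, some row class contains at least $2^d/K$ of the rows $(i,y)$. At most $\log_2K$ coordinates of $y$ are constant on these rows. Choose a set of columns for each $j$ in the same way.

For each pair $(i,j)$, either $y_j$ is constant on the rows chosen for $i$, or $x_i$ is constant on the columns chosen for $j$. Otherwise, a block would contain the nonsingular submatrix $\left(\begin{smallmatrix}1&2\\2&3\end{smallmatrix}\right)$. Hence $d^2\le2d\log_2K$. $\square$

**Proof of Corollary 5.** Part (a) is Theorem 2(a,b) for $f=r_2^{-1}\circ r_1$. For the first assertion in (b), apply Theorem 3 to $X=B^{\circ1/\theta}$, with $\gamma=\theta/\theta'$ and $R=N$.

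For the last assertion, (A4) writes $U^{\circ q}$ as $1+SP$. Here $S_{ik}=s_i^k-1\ge0$, and the columns of $P$ are binomial distributions, padded with zeros if $q+1<N$. The same holds for $U^{\circ p}$. If $\theta/\theta'=p/q$, then $B=(U^{\circ q})^{\circ\theta}=(U^{\circ p})^{\circ\theta'}$ has both representations. It has no vanishing $2\times2$ minor, so it has no grid of the stated kind when both of its dimensions are large. $\square$

**Proof of Proposition 6.** Let $\ell_0,\dots,\ell_N$ be the linear forms given by the chosen rows, numbered so that $\ell_1,\dots,\ell_N$ are independent. Put $\Gamma=(0,\infty)\setminus\{1\}$.

For $\gamma\in\Gamma$, the functions $\ell_i^\gamma$ are linearly independent on $C$. Indeed, a linear relation extends by homogeneity to an open cone. In the coordinates $\ell_1,\dots,\ell_N$, the form $\ell_0$ involves at least two coordinates. The corresponding mixed second derivative shows that the coefficient of $\ell_0^\gamma$ is zero, and then the other coefficients vanish too. By analyticity, for fixed $\gamma\in\Gamma$, the random vector $v_j(\gamma)=(\ell_i(P_j)^\gamma)_{i=0}^N$ almost surely avoids any fixed proper subspace. Here $P_j$ is the $j$-th column of $P$.

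For $k\le N+1$, the vectors $v_1(2),\dots,v_k(2)$ are thus almost surely linearly independent. By analyticity in $\gamma$, the set $\Gamma_k$ of exponents in $\Gamma$ at which $v_1,\dots,v_k$ are dependent is almost surely countable.

We show by induction on $k\le N+1$ that, almost surely, $v_1,\dots,v_{k+1}$ have rank at least $k$ for every $\gamma\in\Gamma$. The case $k=0$ is trivial, and the assertion is clear outside $\Gamma_k$. On $\Gamma_k$, the first $k$ vectors have rank exactly $k-1$ by the induction hypothesis. Conditionally on $P_1,\dots,P_k$, the next vector almost surely raises the rank at each of these countably many exponents.

Taking $k=N+1$ shows that, almost surely, $(\delta+SP)^{\circ\gamma}$ has rank greater than $N$ for all $\gamma\in\Gamma$. Hence $B^{\circ1/\theta'}$ has rank greater than $N$ for every positive $\theta'\ne\theta$. $\square$
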